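# How much of the algorithmic Markov condition do independence tests capture?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing and Schölkopf tell cause from effect in a finite sample by testing algorithmic conditional independences among its points. They also mention a minimum description length (MDL) rule, and leave open whether their Markov condition justifies it.

We construct a random cause-effect pair on which each of these tests accepts both directions with high probability, at every sample size. Yet the Markov condition itself rejects the wrong direction after $k$ points, by a fraction $1-O(k^{-1/2})$ of the entire complexity of the sample. The order $k^{-1/2}$ is optimal. As $k$ grows, the total complexities of the two directions approach the largest possible quotient, which is 2.

We then show that MDL recovers what the tests miss. For finite alphabets and mechanisms given by stochastic matrices, the excess description length equals the violation of the Markov condition up to a logarithmic term. To this precision, the MDL rule follows from the Markov condition and exhausts it.

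## 1 Introduction to cause-effect inference from finite samples

Janzing and Schölkopf [1] trace the asymmetry between a cause $X$ and its effect $Y$ to two hidden objects. A source $S$ emits the causes, and a machine $M$ turns them into effects. If $S$ and $M$ are algorithmically independent, the sample inherits conditional independences that need not hold backwards. We ask how much is lost by testing only these independences, and which rule recovers the rest.

### 1.1 The Markov condition for a sample

We write $K$ for prefix complexity and $u^*$ for the first shortest program for $u$. Logarithms are binary, and
$$I(u:v|w):=K(u|w)+K(v|w)-K(u,v|w).$$
We use Kraft's inequality, the conditional coding theorem, and the identity $K(u,v)=K(u)+K(v|u^*)+O(1)$; see [2].

A sample $D$ consists of $m$ pairs $(x_i,y_i)$ of $N$-bit strings. Its columns are ${\bf x}$ and ${\bf y}$, and $x_A$ is the list of the $x_i$ with $i\in A$. All complexities are conditional on the background $m,N$.

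In [1, Section 3.2], the hypothesis $X\to Y$ is resolved into the graph with arrows $S\to x_i\to y_i\leftarrow M$. We measure how badly the recursive form of the Markov condition [1, Theorem 3] fails for this graph.

**Definition 1 (defect).** For arbitrary strings $S,M$, set
$$\Delta_{X\to Y}(S,M):=K(S)+K(M)+\sum_{i}\big[K(x_i|S)+K(y_i|x_i,M)\big]-K(S,M,D).$$
The defect $\delta_{X\to Y}$ is the minimum over all $S,M$.

The formula in [1] conditions on shortest programs for the parents. Passing to $S^*,M^*$ shows that, for fixed $m$, this changes the defect only by $O(\log N)$. Also for fixed $m$, the choice $S=M=D$ gives $\delta_{X\to Y}\le K(D)+O(1)$.

### 1.2 Two inference rules

**Definition 2 (independence tests).** A selection rule computes a list of indices from ${\bf x}$ and a bounded number of fair coin tosses. Let $\tilde{\bf x},\tilde{\bf y}$ be the selected entries. The test value for $X\to Y$ is $I(\tilde{\bf y}:{\bf x}\,|\,\tilde{\bf x})$.

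Selecting a fixed block gives the test of [1, Section 3.2]. The subsample test of [1, Section 3.3] checks a consequence, by data processing, of the vanishing of such a value.

**Definition 3 (description length).** A table is a rational probability vector or a rational stochastic matrix on $\{0,1\}^N$. For tables $S,M$, set
$$L(S,M):=K(S)+K(M)-\sum_i\log\big[S(x_i)M(y_i|x_i)\big].$$
Let $C_{X\to Y}$ be the minimum of $L$, attained at $\hat S,\hat M$.

The quantities for $Y\to X$ are defined by exchanging the variables. The MDL rule prefers the direction with the smaller score $C$. Both scores are at least $K(D)-O(1)$.

Allowing all computable distributions, as in [3], changes the scores by $O(1)$. Indeed, from such a distribution $Q$ one can compute a table that dominates $(1-\frac1{2m})Q$.

Janzing and Schölkopf [1, Section 3.3] turn to subsample tests because they find no derivation of the MDL rule, and no reason for $\hat S$ and $\hat M$ to be independent. Our results compare the two rules as follows.

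| | independence tests | MDL |
|---|---|---|
| implied by the Markov condition | yes [1] | yes for tables, up to a logarithmic term |
| detects every violation | no | yes, to the same precision |
| points needed in our example | no number suffices | a constant |
| in its strictly positive variant | $2^{\Omega(N)}$ | a constant |

Marx and Vreeken [4] justify two-part codes in expectation, when the code uses the true distribution. Their theorem does not treat estimators fitted to a finite sample. Guo et al. [5] develop the statistical version of the independence tests, and Chaves et al. [6] develop tests based on information inequalities.

The closest precedent for our example is due to Muchnik and Vereshchagin [7]. They show that the joint complexities of four strings do not determine the length of a shortest program that maps the first to the third and the second to the fourth. Similarly, entropies do not distinguish the Popescu–Rohrlich box [8] from a classical box [9]. We borrow the masking in that box, the secret sharing of Shamir [10], and a random construction in the spirit of [7]. What is new is an i.i.d. example that works at all sample sizes and has a nearly maximal defect, together with a matching bound.

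Section 2 gives the example and extends it to several variables. Section 3 proves the matching bound. Section 4 derives the MDL rule.

## 2 An asymmetry that the tests miss

### 2.1 Two variables

In this subsection, constants may depend on $k$ and $\epsilon$, but not on $\ell$ or $m$.

**Theorem 1 (undetected asymmetry).** Fix $k\ge2$ and $\epsilon>0$. For every large $\ell$ there are $N,\Lambda,\Gamma=\Theta(\ell)$ with
$$\Gamma\ge\big(1-\sqrt{8/k}\,\big)\Lambda,$$
and a computable family of tables $S,M$ with the following properties. The two tables are specified by disjoint sets of parameter bits, $\Lambda$ in total. Draw these bits uniformly, and then draw $m$ i.i.d. points from $S(x)M(y|x)$.

**(a)** For every $m$, either direction, and every selection rule (added to the background), the test value is at most $b+O(1)$ with probability at least $1-2^{-b}$.

**(b)** For every $m$, with probability at least $1-\epsilon$, all index sets $A,B$ satisfy
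$$K(x_A,y_B)=K(x_B,y_A)+O\big(1+K(A,B)\big).$$

**(c)** For every $m\ge k$, with probability at least $1-\epsilon$,
$$I(S:M)=O(1),\qquad C_{X\to Y}=K(D)+O(1),\qquad C_{Y\to X}\ge K(D)+\Gamma-O(\log\ell).$$
For $m=k$, the same event gives
$$K(D)=\Lambda+O(1),\qquad \delta_{X\to Y}=O(1),\qquad \delta_{Y\to X}\ge\Gamma-O(\log\ell).$$

For $m=k$, part (b) says that exchanging cause and effect changes every joint complexity of sample entries by $O(1)$. Hence no information inequality among these entries, known or unknown, can reveal the direction.

The proof needs two lemmas. The first is standard.

**Lemma 1 (typical complexity).** Let $U,V$ have a finite rational joint distribution that is computable from the background. Then $K(U|V)\le-\log\Pr(U|V)+O(1)$. With probability at least $1-2^{-b}$, we also have $K(U|V)\ge-\log\Pr(U|V)-b$.

The lower bound does not need computability. Both bounds also hold for $K(U|V^*)$.

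*Proof.* The upper bound is Shannon–Fano coding. For a fixed value $v$, the values that violate the lower bound have total probability at most $2^{-b}\sum_u2^{-K(u|v)}\le2^{-b}$. Both arguments apply with $v^*$ as the condition. □

Set
$$r:=\lfloor\sqrt{k/2}\rfloor,\qquad n:=(k-r)\ell,\qquad h:=r\ell .$$
Then $1\le r<k$ and $(k-r)h=rn$. Let $F$ and $F'$ be fields with $2^n$ and $2^h$ elements. Fix a power of two $s\ge\max\{k,k^2/\epsilon\}$, and identify $s$ *positions* with distinct elements of each field.

A *context* is a polynomial $c$ over $F$ of degree at most $r$. A *mask* is a polynomial $f$ over $F'$ of degree less than $r$. The values of a uniform mask at up to $r$ positions are independent and uniform. The values of a context at $r+1$ positions determine it.

A *twist* assigns an element $g(c,t)\in F'$ to each context $c$ and position $t$. We want a twist that is hard to predict from partial information about $c$.

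**Lemma 2 (unpredictable twist).** Let $n\le n'=O(\ell)$. For each position $t$, let $\varphi_t$ map contexts to $\{0,1\}^{n'}$. For large $\ell$ there is a twist $g$ with the following property.

Let $T$ be any set of $k$ positions, let $e_t\ge0$ be integers for $t\in T$, and put $E:=\sum_te_t$. For $t\in T$ and $v\in\{0,1\}^{n'}$, let $L_t(v)\subseteq F'$ be any list of size at most $2^{e_t}$. Then at most $\ell^2\,2^{n'+E}$ pairs $(c,f)$ satisfy
$$f(t)+g(c,t)\in L_t(\varphi_t(c))\qquad\text{for all }t\in T. \tag{1}$$

*Proof.* We may assume that $e_t\le h$ and that the lists have size exactly $2^{e_t}$. Choose all values of $g$ independently and uniformly. Fix $T$ and the lists, and put $e:=\max_te_t$.

Let $Z_c$ count the masks that satisfy (1) for the context $c$. These variables are independent. A mask is determined by its values at $r\le k-1$ positions, so we may omit a position with exponent $e$ and obtain $Z_c\le2^{E-e}$. Moreover,
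$$\mathbb E\sum_cZ_c=2^{(r+1)n}\,2^{rh}\,2^{E-kh}=2^{n+E}.$$
Since $2^z\le1+z$ on $[0,1]$,
$$\mathbb E\,2^{\,2^{e-E}\sum_cZ_c}\le\exp\big(2^{n'+e}\big).$$
By Markov's inequality, the claimed bound fails with probability at most $2^{-(\ell^2-2)2^{n'+e}}$.

For given $T$ and exponents, there are at most $2^{kh2^{n'+e}}$ systems of lists. There are at most $s^k(h+1)^k$ choices of $T$ and exponents. As $kh=O(\ell)$, the total failure probability is below 1 for large $\ell$. □

The property is decidable, so we always take the first such twist.

To bound defects from below, we use the following inequality. For a fixed number of strings $H_1,\dots,H_d$,
$$K(H_1,\dots,H_d,D)\le K(D)+\sum_j\big[K(H_j)+K(D|H_j)-K(D)\big]+O(1). \tag{2}$$
It holds because each bracket is at least $K(H_j|D^*)-O(1)$.

*Proof of Theorem 1.* Apply Lemma 2 with $\varphi_t(c)=c(t)$ and $n'=n$. The parameters are a context $c$ and two masks $f,f'$. For a uniform position $t$, set
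$$X=\big(t,\;c(t),\;f(t)+g(c,t)\big),\qquad Y=\big(t,\;c(t),\;f'(t)\big).$$
The source is specified by $(c,f)$. The machine is specified by $f'$, and overwrites the last component of its input with $f'(t)$.

Thus $\Lambda=(r+1)n+2rh$. We take $\Gamma:=rn$, so that $\Lambda/\Gamma=1+\frac1r+\frac{2r}{k-r}$. Subadditivity of $z/(1+z)$ gives
$$1-\frac\Gamma\Lambda\le\frac1{r+1}+\frac{2r}{k+r}\le\sqrt{8/k}.$$

*Part (a).* Consider the direction $Y\to X$. Condition on $c$, $f'$, all positions, and the coin tosses. This fixes ${\bf y}$ and the selected indices, and leaves $f$ uniform.

If at most $r$ distinct positions are selected, the values $f(t)+g(c,t)$ at these positions are independent and uniform. If more are selected, $\tilde{\bf y}$ determines $c$. In both cases, the conditional distribution of $\tilde{\bf x}$ depends only on $\tilde{\bf y}$. Therefore
$$\Pr(\tilde{\bf x},{\bf y}|\tilde{\bf y})=\Pr(\tilde{\bf x}|\tilde{\bf y})\Pr({\bf y}|\tilde{\bf y}).$$
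Apply the upper bound of Lemma 1 to the two factors and the lower bound to the left side. The direction $X\to Y$ is the same argument with $f'$ and the zero twist.

*Part (b).* Let $\nu(A)$ be the number of distinct positions among the points indexed by $A$. The same case distinction shows that the observed value of $(x_A,y_B)$ has probability
$$s^{-|A\cup B|}\;2^{-n\min\{r+1,\nu(A\cup B)\}}\;2^{-h\min\{r,\nu(A)\}}\;2^{-h\min\{r,\nu(B)\}}. \tag{3}$$
This expression is symmetric in $A$ and $B$.

Apply Lemma 1 conditionally on $(A,B)$, with $b=K(A,B)+\log(1/\epsilon)$. By Kraft's inequality, the failure probabilities sum to at most $\epsilon$. Removing the condition $(A,B)$ changes complexities by at most $K(A,B)+O(1)$.

*Part (c).* Let $D_0$ consist of the first $k$ points. Their positions $t_1,\dots,t_k$ are distinct except with probability $\epsilon/2$, and in that case $D_0$ determines all parameters. By Lemma 1, with probability at least $1-\epsilon$ the positions are distinct and
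$$K(D_0)=\Lambda+O(1),\qquad K(D)=\Lambda+m\log s+O(1).$$
The true tables satisfy $K(S)+K(M)\le\Lambda+O(1)$ and $K(D)\le K(S,M)+m\log s+O(1)$. This gives all claims about the direction $X\to Y$.

Now let $S',M'$ be arbitrary hidden strings for the direction $Y\to X$. The strings $y_1,\dots,y_k$ and the mask $f$ determine $D_0$, so
$$K(D_0|S')\le rh+\sum_{i\le k}K(y_i|S')+O(1). \tag{4}$$
Put $e_i:=K(x_i|y_i,M')=O(\ell)$, and define
$$L_{t_i}(v):=\big\{a\in F':\;K\big((t_i,v,a)\,\big|\,(t_i,v,f'(t_i)),\,M'\big)\le e_i\big\}.$$
These lists have at most $2^{e_i}$ elements. They can be enumerated from $M'$, $f'$, the $t_i$ and the $e_i$, and the true pair $(c,f)$ satisfies (1). We describe this pair by its index in an enumeration of the solutions. Lemma 2 yields
$$K(D_0|M')\le rh+n+\sum_{i\le k}e_i+O(\log\ell). \tag{5}$$
Inserting (4) and (5) into (2), we obtain for the sample $D_0$
$$\Delta_{Y\to X}(S',M')\ge K(D_0)-2rh-n-O(\log\ell)=\Gamma-O(\log\ell). \tag{6}$$
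For $m=k$, this is the claimed bound on the defect.

Finally, let $S',M'$ be the tables that attain $C_{Y\to X}$ on the full sample. Coding the remaining points jointly gives
$$K(D)\le K(S',M',D_0)-\sum_{i>k}\log\big[S'(y_i)M'(x_i|y_i)\big]+O(1).$$
For $i\le k$ we have
$$K(y_i|S')+K(x_i|y_i,M')\le-\log\big[S'(y_i)M'(x_i|y_i)\big]+O(1).$$
Hence $C_{Y\to X}-K(D)$ is at least the left side of (6), up to $O(1)$. □

### 2.2 Consequences for Markov kernels

In the example, $P(Y)$ has a support of constant size and $P(X|Y)$ is deterministic. Apply (6), with $m=k$, to programs for these two kernels. The second program need only be correct on the support. We obtain
$$K(P(X))+K(P(Y|X))=\Lambda+O(1),$$
$$K(P(Y))+K(P(X|Y))\ge\big(2-\sqrt{8/k}\,\big)\Lambda-O(\log\ell).$$
By [1, Lemma 9], the quotient of these sums is always at most 2, up to an additive constant in the numerator. So the factor 2 cannot be lowered even for distributions whose samples pass the tests.

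Both tables become strictly positive if we mix in the uniform distribution with weight $2^{-\ell}$. The new sample can be coupled with the old one so that they differ with probability at most $2m2^{-\ell}$. All statements about $D$ persist with this loss in probability. Each test then needs $2^{\Omega(\ell)}$ points to detect the direction, while MDL still needs $k$.

In the unmixed example, the support varies with the parameters. Lemma 2 with one-element lists shows that no single backward kernel fits all contexts. Representation theorems that derive independent mechanisms from the tested independences, as in [5], therefore need a support hypothesis for categorical variables.

### 2.3 Several variables

Let $D$ be an array with $k$ rows and one column for each of $X_1,\dots,X_d$. Fix an order $\pi$ of the variables, and give each $X_j$ a hidden string $H_j$. Let $E_j$ be the sum, over the rows, of the complexity of the entry for $X_j$, given $H_j$ and the entries preceding it under $\pi$. The defect of $\pi$ is the minimum of
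$$\sum_j\big[K(H_j)+E_j\big]-K(H_1,\dots,H_d,D).$$
For fixed $k$ and $d$ it is at most $(d-1)K(D)+O(1)$, as the choice $H_j=D$ shows.

Call a variable a *record* of $\pi$ if all its predecessors have larger indices. The first variable is always a record. Let ${\rm rec}(\pi)$ be the number of records.

**Theorem 2 (maximal defect for $d$ variables).** For every $d\ge2$ and $\epsilon>0$ there is $k$ with the following property. For large $\ell$, there are independently drawn mechanisms for the chain $X_1\to\dots\to X_d$ whose sample of size $k$ satisfies, with probability at least $1-\epsilon$:

1. $K(D)=\Theta(\ell)$, and the true order has defect $O(1)$.
2. Permuting the variables changes the complexity of each set of entries by $O(1)$.
3. Each order $\pi$ has defect at least $({\rm rec}(\pi)-1-\epsilon)K(D)$.

In particular, the reversed order comes within $\epsilon K(D)$ of the maximum $(d-1)K(D)$.

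*Proof.* Choose twists $g_{d-1},\dots,g_1$ successively by Lemma 2. For $g_j$, use
$$\varphi_t(c)=\big(c(t),\,g_{j+1}(c,t),\dots,g_{d-1}(c,t)\big).$$
Draw a context $c$ and masks $f_{jq}$ for $1\le j\le d$ and $1\le q<d$. The variable $X_j$ consists of $t$, $c(t)$ and $d-1$ further components. The $q$th of these is $f_{jq}(t)+g_q(c,t)$ if $q\ge j$, and $f_{jq}(t)$ otherwise.

To compute $X_{j+1}$ from $X_j$, a machine needs $f_{j+1,q}-f_{jq}$ for $q>j$, and $f_{j+1,q}$ for $q\le j$. These parameters and those of the source are independent and uniform. Claim 1 follows as in Theorem 1.

Formula (3) holds with one mask factor for each pair $(j,q)$. It is symmetric in the variables, so Lemma 1 gives claim 2.

Let $X_j$ be a record. If it comes first, its column determines $c$, and we argue as for (4). Otherwise, describe all masks except $f_{jj}$ explicitly. The predecessors of $X_j$ are then functions of $t$ and of the value $\varphi_t(c)$ used for $g_j$, and we argue as for (5). In both cases,
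$$K(D|H_j)\le E_j+\eta,\qquad \eta:=n+2d^2rh+O(\log\ell).$$
For the other variables we use $K(D|H_j)\le K(D)+O(1)$. By (2), the defect is at least
$$({\rm rec}(\pi)-1)K(D)-d\eta-O(1).$$
Since $K(D)\ge(r+1)n-O(1)$ and $h/n=r/(k-r)$, the error is below $\epsilon K(D)$ if first $k$ and then $\ell$ are taken large. □

## 3 How large an undetected violation can be

Two points can already have the maximal defect. For a random string $a$, take $(x_1,y_1)=(a,a)$ and $(x_2,y_2)=(0^N,a)$. Then (2) gives $\delta_{X\to Y}=K(D)+O(1)$. The tests detect this violation. A sample that passes them can approach the maximum only slowly.

**Theorem 3 (bound on undetected defects).** Fix $m$, and let $\sigma:=\max_AI(y_A:{\bf x}|x_A)$. Every sample of size $m$ satisfies
$$\delta_{X\to Y}\le\Big(1-\frac1{1+\sqrt m}\Big)K(D)+m\sigma+O(\log N),$$
where the constant depends on $m$.

For $m=k$, Theorem 1(a) and a union bound give $\sigma=O(1)$ in both directions. So the largest fraction of $K(D)$ that the tests can miss at sample size $m$ is $1-\Theta(m^{-1/2})$, up to the logarithmic error.

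The proof stores a few points that make the others predictable. Brandão and Harrow [11] use such a conditioning step for non-signalling distributions. We combine it with the colouring argument from the theory of information distance [12].

*Proof.* We omit terms of order $\log N$. Put
$$\gamma:=K({\bf y}|{\bf x}),\qquad \rho:=\frac{K(D)}{1+\sqrt m}.$$
Suppose that $K(y_i|x_i,M)=0$ for all $i$. With $S={\bf x}$ we then have $\Delta_{X\to Y}(S,M)\le K(M)-\gamma$. It therefore suffices to find such an $M$ with
$$K(M)\le\gamma+K(D)-\rho+m\sigma. \tag{7}$$
If $\gamma\ge\rho$, take $M=D$. Otherwise set $\tau:=\rho-\gamma$ and $\theta:=\rho/(2\sqrt m)$.

*Step 1: points that are cheap to store.* We build a list $R$ and an index set $T$, both initially empty. The list always contains $(x_T,y_T)$.

As long as some untreated index $i$ has $K(x_i|R)<\tau$, choose one and put $\gamma_i:=K(y_i|{\bf x},y_T)$. The chain rule, applied to the test for $A=T\cup\{i\}$, gives
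$$K(y_i|x_i,x_T,y_T)\le\gamma_i+\sigma .$$
We treat $i$ in one of two ways.

- If $\gamma_i\le\theta$, append to $R$ the first-found shortest program for $y_i$ given $(x_i,x_T,y_T)$. This raises $K(R)$ by at most $\theta+\sigma$.
- If $\gamma_i>\theta$, append $(x_i,y_i)$ to $R$ and add $i$ to $T$. This raises $K(R)$ by at most $\tau+\gamma_i+\sigma$.

Every treated index has $K(y_i|x_i,R)=0$. Also $K(R|D)=0$, because each appended program can be found from its length.

By the chain rule, $\sum_{i\in T}\gamma_i=K(y_T|{\bf x})\le\gamma$. Hence $|T|\theta\le\gamma$. Multiplying by $\tau/\theta\le2\sqrt m$ preserves the precision, and $\tau\gamma\le\rho^2/4$. Therefore
$$K(R)\le\gamma+\frac{\tau\gamma}\theta+m\theta+m\sigma\le\gamma+\sqrt m\,\rho+m\sigma .$$
Since $\sqrt m\,\rho=K(D)-\rho$, the choice $M=R$ satisfies (7) if all indices have been treated.

*Step 2: one message for the remaining points.* Otherwise, let $U\neq\emptyset$ be the set of untreated indices. For $i\in U$,
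$$K(D|x_i,R)=K(D)-K(R)-K(x_i|R)\le K(D)-K(R)-\tau .$$
Let $w:=\max_{i\in U}K(D|x_i,R)$. Enumerate all samples $D'$ with $K(D'|x_i',R)\le w$ for every $i\in U$. Call two of them adjacent if they have the same $x_i'$ for some $i\in U$.

Each sample has fewer than $m2^w$ neighbours. Greedy colouring in the order of enumeration therefore uses at most $m2^w$ colours.

Let $M$ consist of $R$, $U$, $w$ and the colour of $D$. For $i\in U$, the pair $(M,x_i)$ determines $D$, and hence $y_i$. Finally,
$$K(M)\le K(R)+w\le K(D)-\tau=\gamma+K(D)-\rho,$$
which proves (7). □

## 4 Description length as a complete inference rule

We now let the hidden objects be the tables from which the sample is drawn. The corresponding defect is
$$\delta^{\rm tab}_{X\to Y}:=\inf_{S,M}\big[L(S,M)-K(S,M,D)\big].$$
Up to $O(1)$, the bracket equals
$$I(S:M)+\Big[-\sum_i\log\big[S(x_i)M(y_i|x_i)\big]-K\big(D|(S,M)^*\big)\Big]. \tag{8}$$
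Both summands are at least $-O(1)$. So $\delta^{\rm tab}$ is small exactly when $D$ is a typical output of two nearly independent tables. Shannon–Fano coding gives $\delta\le\delta^{\rm tab}+O(m)$.

**Theorem 4 (MDL measures the defect).** Let $\lambda:=2+\min\{mN,\,4^N\log(m+1)\}$. Every sample satisfies
$$\delta^{\rm tab}_{X\to Y}-O(1)\;\le\;C_{X\to Y}-K(D)\;\le\;\delta^{\rm tab}_{X\to Y}+O\big(\log(\lambda+|\delta^{\rm tab}_{X\to Y}|)\big).$$
The constants do not depend on $m$ or $N$.

The difficulty is that the true machine may be far more complex than anything the sample reveals. We must replace it with a simple machine that fits about as well.

The following lemma is a weighted form of the many-descriptions theorem of Vereshchagin and Vitányi [13]. We include a proof, using a potential of the kind known from online set cover [14].

**Lemma 3 (many explanations yield a simple one).** Fix a decidable relation $\mathcal R$, and let $\kappa\ge0$ and $l\ge2$ be integers. Suppose that $|z|\le l$ and
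$$\sum_{p:\,\mathcal R(z,p)}2^{-K(p)}\ge2^{-\kappa}.$$
Then some $p$ with $\mathcal R(z,p)$ has $K(p)\le\kappa+O(\log(\kappa+l))$.

*Proof.* Enumerate the halting programs. Let the $i$th have length $l_i$ and output $p_i$. Put $\theta:=(l+3)2^\kappa$ and $q_i:=\min\{1,\theta2^{-l_i}\}$, so that $\sum_iq_i\le\theta$.

We mark some programs as they appear. A string $z'$ is covered once $\mathcal R(z',p_i)$ holds for a marked $i$. With products taken over the programs seen so far, set
$$\Phi:=\frac{2^{\#\text{marked}}}{\prod_i(1+q_i)}\;+\;2^{-l-1}\sum_{\substack{|z'|\le l\\ z'\text{ uncovered}}}\;\prod_{i:\,\mathcal R(z',p_i)}\frac1{1-q_i}.$$
Initially $\Phi<2$. If $q_i=1$, we mark $i$, which does not increase $\Phi$. If $q_i<1$, marking with probability $q_i$ would preserve the expectation of $\Phi$. We can therefore compute a choice that does not increase it.

The first term shows that at most $1+2\theta$ programs are ever marked. If $z$ were never covered, the second term would give $\exp(\theta2^{-\kappa})\le2^{l+2}$, which is false. So a marked output is related to $z$. It is described by $\kappa$, $l$ and its rank among the marked programs. □

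*Proof of Theorem 4.* The first inequality follows by inserting $\hat S,\hat M$, since $K(\hat S,\hat M,D)\ge K(D)-O(1)$. For the second, we compare both sides with the mixture
$$W:=\sum_{S,M}2^{-L(S,M)}.$$

*Step 1: the mixture and the defect.* Put $\beta:=\lfloor-\log W\rfloor$ and $e:=\beta-K(D)$. The weights $2^{\beta-L(S,M)}$ sum to at most 1 and are lower semicomputable from $(D,\beta)$. The coding theorem gives
$$K(S,M|D,\beta)\le L(S,M)-\beta+O(1).$$
Since $D^*$ and $e$ determine $\beta$,
$$K(S,M,D)\le K(D)+K(e)+L(S,M)-\beta+O(1).$$
Thus $e-K(e)\le\delta^{\rm tab}_{X\to Y}+O(1)$. As $K(e)=O(\log(2+|e|))$, we obtain
$$-\log W-K(D)\le\delta^{\rm tab}_{X\to Y}+O\big(\log(2+|\delta^{\rm tab}_{X\to Y}|)\big). \tag{9}$$

*Step 2: the mixture and its largest term.* The sum $W$ factors into a sum over $S$ and a sum over $M$. We treat the second factor; the first is handled identically. Write
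$$u(M):=\prod_iM(y_i|x_i),\qquad \mu:=\min_M\big[K(M)-\log u(M)\big].$$
The uniform table gives $\mu\le mN+O(1)$. For integers $1\le j\le\mu+1$, let $w_j$ be the sum of $2^{-K(M)}$ over the tables with $u(M)\ge2^{-j}$.

This condition on $M$ is decidable from $j$ and the empirical distribution of $D$. Together these fit into a string of length $O(\lambda)$, by listing either the points or their frequencies.

If $w_j>0$, the first table that satisfies the condition has complexity $O(\lambda)$. Hence $w_j\ge2^{-O(\lambda)}$ and $j\ge\mu-O(\lambda)$. In particular, only $O(\lambda)$ of the $w_j$ are positive. For each of them, Lemma 3 gives
$$\mu\le j-\log w_j+O(\log\lambda).$$
The tables with $u(M)<2^{-\mu}$ contribute at most $2^{-\mu}$ to the sum over $M$. Therefore
$$\sum_M2^{-K(M)}u(M)\le2^{-\mu}+\sum_j2^{1-j}w_j\le2^{-\mu}\lambda^{O(1)}.$$
Multiplying the bounds for the two factors gives $C_{X\to Y}\le-\log W+O(\log\lambda)$. Together with (9), this proves the theorem. □

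**Corollary 1 (derivation of the MDL rule).** Let $D$ be drawn i.i.d. from tables $S,M$, let $b\ge0$, and put $\eta:=|I(S:M)|+b$. With probability at least $1-2^{-b}$, both
$$C_{X\to Y}-C_{Y\to X}\qquad\text{and}\qquad I(\hat S:\hat M)$$
are at most $\eta+O(\log(\lambda+\eta))$.

*Proof.* By Lemma 1 and (8), $\delta^{\rm tab}_{X\to Y}\le\eta+O(1)$ with the stated probability. Theorem 4 then bounds $C_{X\to Y}-K(D)$.

The first claim follows from $C_{Y\to X}\ge K(D)-O(1)$. For the second, describe $\hat S,\hat M$ jointly and use them to code $D$. This gives $K(D)\le C_{X\to Y}-I(\hat S:\hat M)+O(1)$. □

This answers both questions of [1, Section 3.3] for finite alphabets, to logarithmic precision. The error does not depend on the complexity of the true tables, so the estimators need not have converged. For bounded $\eta$ it is $O(\log(mN))$, and for a fixed alphabet it is $O(\log\log m)$.

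An uncomputable true distribution is covered through any tables whose joint distribution lies within total variation distance $\epsilon/m$ of it. The conclusion then holds with the mutual information of those tables and an additional failure probability $\epsilon$.

Conversely, if $C_{X\to Y}-K(D)$ is small, the estimators themselves are nearly independent tables for which $D$ is typical. The Markov condition then offers no ground for rejecting $X\to Y$.

## 5 Conclusions

(1) The independence tests of [1] can miss almost the entire asymmetry between cause and effect, at every sample size. Information inequalities among the sample entries do not repair this.

(2) At sample size $m$, the largest undetected defect is a fraction $1-\Theta(m^{-1/2})$ of the complexity of the sample.

(3) For mechanisms given by tables, the MDL rule closes this gap up to a logarithmic term. The Markov condition allows no further improvement beyond that term.

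Two questions remain open. Our bounds place the leading constant in (2) only between $1$ and $\sqrt8$. Also, our twist is found by exhaustive search, and we do not know an efficiently computable one with the same margin.
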